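\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Gs}{\mathcal G}
\newcommand{\Is}{\mathcal I}
\newcommand{\Ls}{\mathcal L}
\newcommand{\Ts}{\mathcal T}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\bj}{\boldsymbol j}
\newcommand{\Cind}{\textsc{Cinderella}}

\title{Regression without Closure: a Short Proof of\\ No-regret Learning in Mildly Smooth MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maran, Metelli, Papini and Restelli showed that their algorithm \Cind{} has regret of order $HK^{\frac{\nu+2d}{2\nu+2d}}$ over $K$ episodes of length $H$ in every Mildly Smooth Markov decision process (MDP) of order $\nu$ and dimension $d$. Their proof constructs function classes that are approximately closed under the Bellman operator, and develops a regret theory for such classes. We give a direct proof, about two pages long, that needs no closure. It rests on one lemma: ridge regression on any target near a fixed bounded function recovers the Taylor coefficients of that function's Bellman backup. A single Gaussian integral proves the lemma. Applied at the optimal value function, it gives optimism with no induction on the horizon. Applied at the points of a net, it bounds the Bellman errors. The proof uses only textbook facts and has explicit constants. It also bypasses a step of the original argument that omits the rewards.
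\end{abstract}

\section{Introduction}

In episodic \emph{reinforcement learning} (RL), an agent faces an unknown MDP for $K$ episodes of $H$ steps each. Its \emph{regret} is the expected reward it loses against an optimal policy. With finitely many states and actions, regret of order $\sqrt K$ is attainable \citep{azar}. With continuous spaces, sublinear regret requires some structure.

One such structure is linearity in a known feature map, as in Linear MDPs \citep{jinlin} and MDPs with low inherent Bellman error \citep{zanette}. Another is smoothness. Early bounds for Kernelized MDPs \citep{yang} and for Smooth MDPs \citep{maranA} are sublinear only when the smoothness $\nu$ is large enough relative to the dimension $d$. \citet{maranB} removed this restriction for \emph{Mildly Smooth MDPs}, in which the Bellman backup of every bounded function is smooth. Their main result (Theorem 4 there) is that \Cind, run with local Taylor features of dimension $d_{\nu_*}$, satisfies with high probability
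\begin{equation}\label{eq:source}
R_K\le\widetilde{\mathcal O}\Big(Hd_{\nu_*}K^{\frac{\nu+2d}{2\nu+2d}}+H^{\frac{2\nu+2d}{\nu}}\Big).
\end{equation}
Their proof has two stages. The first extends the analysis of \textsc{Eleanor} \citep{zanette} to \emph{Locally Linearizable MDPs}, where the backup of each candidate value function is close to another candidate. The second builds sets of candidates with this closure property in a Mildly Smooth MDP.

\textbf{Our contributions.} We prove \eqref{eq:source} without this intermediate class. ($i$) We observe that the polynomial approximating a backup is only a point of comparison and need not be a candidate. The inherent Bellman error, the closed parameter sets, the quasi-optimal solution and all the backward inductions then disappear. ($ii$) We handle noise, approximation error, regularization and the perturbation of the target in one inequality (Lemma~\ref{lem:reg}), in place of a decomposition of the estimator and a bound for each term. ($iii$) We obtain a complete proof of the linear dependence on $H$. The original construction of closed sets omits the rewards, and so sets the bound on the candidate value functions too low. We set that bound to $2$ at every step. Appendix~\ref{app:obs} gives the details.

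\section{Background and set-up}

\textbf{Markov decision processes.} The state and action spaces are $[-1,1]^{d_S}$ and $[-1,1]^{d_A}$, and their product is $\Zs=[-1,1]^d$. Episode $k\in[K]$ starts at a state $s_1^k$ chosen by the environment. At step $h\in[H]$ the agent picks $a_h^k$ according to its policy $\pi_k$, and we write $z_h^k=(s_h^k,a_h^k)$. It then observes a reward $r_h^k$ of mean $r_h(z_h^k)$ and a state $s_{h+1}^k\sim p_h(\cdot\mid z_h^k)$. By convention, the last transition leads to a fixed state, and value functions at step $H+1$ are zero.

\textbf{Value functions and Bellman operators.} We denote by $Q_h^\pi,V_h^\pi$ the value functions of a policy $\pi$, and by $Q_h^\star,V_h^\star$ the optimal ones. For a bounded function $f$ on $\Zs$, let
\[
V[f](s):=\sup_a f(s,a),\qquad \Ts_hf(z):=r_h(z)+\E_{s'\sim p_h(\cdot\mid z)}V[f](s').
\]
Both maps are $1$-Lipschitz in the supremum norm, and $Q_h^\star=\Ts_hQ_{h+1}^\star$, $V_h^\star=V[Q_h^\star]$. Measurability is understood throughout. We use the normalization of \citet{maranB}.

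\begin{ass}\label{ass:norm}
Given the history up to $z_h^k$, the noise $r_h^k-r_h(z_h^k)$ is $1$-subgaussian. Moreover, $0\le Q_h^\pi\le1$ for all $\pi$ and $h$.
\end{ass}

In particular $|r_h|\le1$, because $r_h(z)=Q_h^\pi(z)-\E_{s'\sim p_h(\cdot\mid z)}V_{h+1}^\pi(s')$.

\textbf{Agent's regret.} The regret is $R_K:=\sum_{k=1}^K\big(V_1^\star(s_1^k)-V_1^{\pi_k}(s_1^k)\big)$. It is at most $K$.

\textbf{Smooth functions.} For $\nu>0$, put $\nu_*:=\lceil\nu-1\rceil$. If $F$ has continuous derivatives up to order $\nu_*$, then $\|F\|_{\mathcal C^\nu}$ is the least $M$ such that $\|\partial^{\bj}F\|_\infty\le M$ for all multi-indices with $|\bj|\le\nu_*$, and $|\partial^{\bj}F(z)-\partial^{\bj}F(z')|\le M\|z-z'\|_\infty^{\nu-\nu_*}$ whenever $|\bj|=\nu_*$.

\textbf{Standard facts.} A variable $X$ is $\sigma$-subgaussian if $\E e^{cX}\le e^{c^2\sigma^2/2}$ for all real $c$. Besides Taylor's formula, we use the following.
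\begin{itemize}
\item[(F1)] If $|X|\le B$, then $X-\E X$ is $B$-subgaussian (Hoeffding's lemma). Subgaussian parameters add under sums, whatever the dependence (H\"older's inequality).
\item[(F2)] Let $X_1,\dots,X_K\in[-B,B]$ be adapted, and let $\E_k$ denote expectation given the past. Then $\sum_k(\E_kX_k-X_k)\le B\sqrt{2Kx}$ with probability at least $1-e^{-x}$ (Azuma--Hoeffding).
\item[(F3)] A ball of radius $B$ in a normed space of dimension $m$ contains a $\gamma$-net of at most $(1+2B/\gamma)^m$ points (take a maximal $\gamma$-separated set and compare volumes).
\end{itemize}

\section{Local polynomials in Mildly Smooth MDPs}

\begin{defin}[\citealp{maranB}]
An MDP is \emph{Mildly Smooth} of order $\nu$, with constant $C_\Ts$, if $\|\Ts_hf\|_{\mathcal C^\nu}\le C_\Ts(1+\|f\|_\infty)$ for every $h$ and every bounded $f$.
\end{defin}

We may assume $C_\Ts\ge1$. The regions and features are those of the original theorem. Let $\varepsilon:=K^{-1/(2\nu+2d)}$, and let $z^1,\dots,z^N\in\Zs$ be an $\varepsilon$-cover of $\Zs$ in the infinity norm, with $N\le(2/\varepsilon)^d$. The region $\Zs_n$ consists of the points for which $z^n$ is the first center within distance $\varepsilon$. For $z\in\Zs_n$, let
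\[
\phi(z):=\big((z-z^n)^{\bj}\big)_{|\bj|\le\nu_*}\in[-1,1]^D,\qquad D:=d_{\nu_*}=\binom{\nu_*+d}{d}.
\]
Fix $\delta\in(0,1)$ and set
\[
L:=3C_\Ts,\qquad \Is:=2^d\sqrt D\,L\,\varepsilon^\nu,\qquad \ell:=\log(4HK/\delta)>1.
\]
Since $\sqrt K=\varepsilon^{-\nu-d}$, we have $\sqrt K\,\Is=(2/\varepsilon)^d\sqrt D\,L$. Hence
\begin{equation}\label{eq:tuning}
K\Is^2\ge N^2DL^2\qquad\text{and}\qquad\sqrt K\,\Is\ge6.
\end{equation}

Let $\Fs$ be the set of functions $\Zs\to[-2,2]$. For $g\in\Fs$, let $t_{h,n}(g):=\big(\partial^{\bj}\Ts_hg(z^n)/\bj!\big)_{|\bj|\le\nu_*}$ be the vector of Taylor coefficients of $\Ts_hg$ at $z^n$.

\begin{lem}\label{lem:taylor}
For $g\in\Fs$, we have $\|t_{h,n}(g)\|_2^2\le DL^2$ and $|\Ts_hg(z)-\phi(z)^\top t_{h,n}(g)|\le\Is$ for all $z\in\Zs_n$.
\end{lem}

\begin{proof}
The function $F=\Ts_hg$ has $\|F\|_{\mathcal C^\nu}\le L$, which gives the first claim. By Taylor's formula, for some $\zeta$ between $z^n$ and $z$ (with $\zeta=z$ if $\nu_*=0$),
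\[
|F(z)-\phi(z)^\top t_{h,n}(g)|=\bigg|\sum_{|\bj|=\nu_*}\frac{\partial^{\bj}F(\zeta)-\partial^{\bj}F(z^n)}{\bj!}(z-z^n)^{\bj}\bigg|\le L\varepsilon^\nu\sum_{|\bj|=\nu_*}\frac1{\bj!}.
\]
The last sum is at most $\min\{e^d,D\}\le\sqrt{e^dD}\le2^d\sqrt D$.
\end{proof}

\subsection{Algorithm}

\Cind{} runs one ridge regression, with $\lambda=1$, for each step and region. Let $J_{h,n}^k:=\{\tau<k:z_h^\tau\in\Zs_n\}$ and $\phi_h^\tau:=\phi(z_h^\tau)$. A target function $f$ gives the labels $y_h^\tau(f):=r_h^\tau+V[f](s_{h+1}^\tau)$. The design matrix and the estimate are
\[
\Lambda_{h,n}^k:=I+\sum_{\tau\in J_{h,n}^k}\phi_h^\tau{\phi_h^\tau}^\top,\qquad
\widehat\theta_{h,n}^k(f):=(\Lambda_{h,n}^k)^{-1}\sum_{\tau\in J_{h,n}^k}\phi_h^\tau\,y_h^\tau(f).
\]
We write $\|u\|_\Lambda^2=u^\top\Lambda u$. For $k\le K+1$ the trace of $\Lambda_{h,n}^k$ is at most $D(1+K)$, so the AM--GM inequality gives
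\begin{equation}\label{eq:det}
\log\det\Lambda_{h,n}^k\le D\log(1+K)\le D\ell.
\end{equation}

A family $\theta=(\theta_{h,n})$ of vectors in $\R^D$ defines the functions $Q_h[\theta](z):=\phi(z)^\top\theta_{h,n}$ for $z\in\Zs_n$, with $Q_{H+1}[\theta]:=0$. We call $\theta$ a \emph{candidate} if $Q_h[\theta]\in\Fs$ for every $h$. In episode $k$, \Cind{} computes a candidate $\theta^k$ that solves
\begin{equation}\label{eq:program}
\max_\theta\ V[Q_1[\theta]](s_1^k)\qquad\text{s.t.}\qquad
\big\|\theta_{h,n}-\widehat\theta_{h,n}^k(Q_{h+1}[\theta])\big\|_{\Lambda_{h,n}^k}^2\le\alpha_{h,n}^k\quad\text{for all }h,n,
\end{equation}
taking $\theta^k=0$ if none is feasible. It then acts greedily with respect to $Q_h^k:=Q_h[\theta^k]$. This is the original program with its auxiliary variables eliminated. We fix the radius as
\begin{equation}\label{eq:alpha}
\alpha_{h,n}^k:=90ND\ell+DL^2+8|J_{h,n}^k|\,\Is^2.
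\end{equation}
As in the original, the tuning uses $K$, $\nu$ and $C_\Ts$, and we write as if the maxima were attained. Appendix~\ref{app:obs} covers approximate maximizers.

\textbf{\Cind: Regret bound.} We can now state the result.

\begin{thm}\label{thm:main}
In a Mildly Smooth MDP of any order $\nu>0$ that satisfies Assumption~\ref{ass:norm}, with probability at least $1-\delta$ the regret of \Cind{} satisfies
\[
R_K\le45\cdot2^dC_\Ts\,H\,d_{\nu_*}\,K^{\frac{\nu+2d}{2\nu+2d}}\,\log\frac{4HK}\delta.
\]
\end{thm}

This implies \eqref{eq:source}, whose $\widetilde{\mathcal O}$ likewise hides $C_\Ts$ and the factor $2^d$ from $N\le(2/\varepsilon)^d$. The second term of \eqref{eq:source} is not needed.

\section{From one regression lemma to the regret bound}

The targets used by the algorithm depend on the data. We therefore compare the estimate for a target $f$ with the Taylor coefficients for a nearby deterministic function $g$.

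\begin{lem}\label{lem:reg}
Fix $k,h,n$, a function $g\in\Fs$ and $x>0$. With probability at least $1-e^{-x}$, simultaneously for all $f\in\Fs$ with $\|f-g\|_\infty\le\Is$,
\[
\big\|t_{h,n}(g)-\widehat\theta_{h,n}^k(f)\big\|_{\Lambda_{h,n}^k}^2\le36x+18D\ell+DL^2+8|J_{h,n}^k|\,\Is^2.
\]
\end{lem}

\begin{proof}
Drop the indices $k,h,n$, and put $t:=t(g)$ and $\eta^\tau:=y^\tau(g)-\Ts g(z^\tau)$. For $u\in\R^D$, let
\[
b^\tau:={\phi^\tau}^\top(u-t),\qquad X(u):=\sum_{\tau\in J}\Big(2b^\tau\eta^\tau-\tfrac12(b^\tau)^2\Big).
\]
The history up to $z^\tau$ determines $b^\tau$ and whether $\tau\in J$. Given that history, $\eta^\tau$ is $3$-subgaussian by Assumption~\ref{ass:norm} and (F1), so $e^{b^\tau\eta^\tau/18}$ has mean at most $e^{(b^\tau)^2/72}$. Successive conditioning gives $\E e^{X(u)/36}\le1$ for each $u$. Therefore the Gaussian average
\[
W:=\int e^{X(u)/36}\,e^{-\|u\|_2^2/36}\,du\ \Big/\int e^{-\|u\|_2^2/36}\,du
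\]
has mean at most $1$, and $W\le e^x$ with probability at least $1-e^{-x}$. This event does not involve $f$, and the rest of the proof is deterministic.

Take $f$ as in the statement. The estimate $\widehat\theta=\widehat\theta(f)$ minimizes the ridge loss
\[
\Ls(u):=\|u\|_2^2+\sum_{\tau\in J}\big(y^\tau(f)-{\phi^\tau}^\top u\big)^2=\Ls(\widehat\theta)+\|u-\widehat\theta\|_\Lambda^2.
\]
By Lemma~\ref{lem:taylor} and $|y^\tau(f)-y^\tau(g)|\le\Is$, the residual $y^\tau(f)-{\phi^\tau}^\top t$ is within $2\Is$ of $\eta^\tau$. So the contribution of sample $\tau$ to $\Ls(t)-\Ls(u)$ is
\[
2b^\tau\big(y^\tau(f)-{\phi^\tau}^\top t\big)-(b^\tau)^2\le2b^\tau\eta^\tau+4|b^\tau|\Is-(b^\tau)^2\le2b^\tau\eta^\tau-\tfrac12(b^\tau)^2+8\Is^2.
\]
Summing over $\tau\in J$ and using $\|t\|_2^2\le DL^2$, we get for every $u$
\[
\|t-\widehat\theta\|_\Lambda^2-\|u-\widehat\theta\|_\Lambda^2=\Ls(t)-\Ls(u)\le X(u)-\|u\|_2^2+DL^2+8|J|\Is^2.
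\]
Divide by $36$, exponentiate, and integrate over $u$. A linear change of variables gives $\int e^{-\|u-\widehat\theta\|_\Lambda^2/36}du=(\det\Lambda)^{-1/2}\int e^{-\|u\|_2^2/36}du$, so
\[
\|t-\widehat\theta\|_\Lambda^2\le36\log W+18\log\det\Lambda+DL^2+8|J|\Is^2.
\]
We conclude with $W\le e^x$ and \eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claimed bound equals $15H\sqrt D\,\ell K\Is$. Since $R_K\le K$, we may assume $\Is\le1$.

\emph{Step 1: the good event.} The functions $Q_h[\theta]$ that lie in $\Fs$ form a ball of radius $2$ in a normed space of dimension at most $ND$. By (F3) and \eqref{eq:tuning}, this ball contains an $\Is$-net of size at most $(1+K)^{ND}\le e^{ND\ell}$. Let $\Gs_h$ be this net together with $Q_{h+1}^\star$. Apply Lemma~\ref{lem:reg} with $x=2ND\ell$ to all $k,h,n$ and all $g\in\Gs_h$. Outside an event of probability at most $2KHNe^{-ND\ell}\le2KHe^{-\ell}=\delta/2$, we have for all $k,h,n$
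\begin{equation}\label{eq:good}
\big\|t_{h,n}(g)-\widehat\theta_{h,n}^k(f)\big\|_{\Lambda_{h,n}^k}^2\le\alpha_{h,n}^k\qquad\text{whenever }g\in\Gs_h,\ f\in\Fs,\ \|f-g\|_\infty\le\Is.
\end{equation}
Steps 2 and 3 assume \eqref{eq:good}.

\emph{Step 2: optimism.} Let $\theta_{h,n}^\circ:=t_{h,n}(Q_{h+1}^\star)$. These are the Taylor coefficients of $Q_h^\star$. Lemma~\ref{lem:taylor} gives $\|Q_h[\theta^\circ]-Q_h^\star\|_\infty\le\Is\le1$, so $\theta^\circ$ is a candidate. For $g=Q_{h+1}^\star$ and $f=Q_{h+1}[\theta^\circ]$, inequality \eqref{eq:good} is exactly the constraint in \eqref{eq:program}. Thus $\theta^\circ$ is feasible in every episode, and
\begin{equation}\label{eq:opt}
V[Q_1^k](s_1^k)\ge V_1^\star(s_1^k)-\Is.
\end{equation}

\emph{Step 3: Bellman errors.} Let $\Delta_h^k:=(Q_h^k-\Ts_hQ_{h+1}^k)(z_h^k)$. Since $\theta^k$ is a candidate and $|r_h|\le1$, we always have $|\Delta_h^k|\le5$.

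Fix $h$. For episode $k$, let $\Zs_n$ be the region containing $z_h^k$, and choose $g\in\Gs_h$ within $\Is$ of $Q_{h+1}^k$. Put
\[
v_k:=\theta_{h,n}^k-t_{h,n}(g),\qquad w_k:={\phi_h^k}^\top v_k.
\]
By Lemma~\ref{lem:taylor} and the Lipschitz property of $\Ts_h$, we have $|\Delta_h^k-w_k|\le2\Is$. In particular, $w_k^2\le49\le\alpha_{h,n}^k$.

Write $\Lambda=\Lambda_{h,n}^k$ and $\Lambda'=\Lambda_{h,n}^{k+1}=\Lambda+\phi_h^k{\phi_h^k}^\top$. By \eqref{eq:program} and \eqref{eq:good}, both $\theta_{h,n}^k$ and $t_{h,n}(g)$ are within $(\alpha_{h,n}^k)^{1/2}$ of $\widehat\theta_{h,n}^k(Q_{h+1}^k)$ in the norm $\|\cdot\|_\Lambda$. Hence $\|v_k\|_{\Lambda'}^2=\|v_k\|_\Lambda^2+w_k^2\le5\alpha_{h,n}^k$. The Cauchy--Schwarz inequality and the determinant formula for a rank-one update give
\[
w_k^2\le5\alpha_{h,n}^k\,{\phi_h^k}^\top(\Lambda')^{-1}\phi_h^k=5\alpha_{h,n}^k\Big(1-\frac{\det\Lambda}{\det\Lambda'}\Big)\le5\alpha_{h,n}^{K+1}\log\frac{\det\Lambda'}{\det\Lambda}.
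\]
Over the visits to one region the logarithms telescope, and by \eqref{eq:det} their sum is at most $D\ell$. Using $\sum_n|J_{h,n}^{K+1}|=K$, then \eqref{eq:tuning} and $L\ge3$,
\[
\sum_{k=1}^Kw_k^2\le5D\ell\big(90N^2D\ell+NDL^2+8K\Is^2\big)\le5D\ell\,(10\ell+9)K\Is^2\le100D\ell^2K\Is^2.
\]
By Cauchy--Schwarz again,
\begin{equation}\label{eq:errors}
\sum_{k=1}^K\Delta_h^k\le2K\Is+10\sqrt D\,\ell K\Is\le12\sqrt D\,\ell K\Is.
\end{equation}

\emph{Step 4: summation.} Let $\E_k$ denote expectation given the history up to the choice of $\theta^k$. Since $\pi_k$ is greedy, $V[Q_h^k](s_h^k)=Q_h^k(z_h^k)$, so the following sum telescopes:
\[
\E_k\sum_{h=1}^H\Delta_h^k=\E_k\sum_{h=1}^H\Big(V[Q_h^k](s_h^k)-r_h(z_h^k)-V[Q_{h+1}^k](s_{h+1}^k)\Big)=V[Q_1^k](s_1^k)-V_1^{\pi_k}(s_1^k).
\]
Apply (F2) to $X_k=\sum_h\Delta_h^k$ with $B=5H$ and $x=\ell$. It fails with probability at most $\delta/2$. Together with \eqref{eq:opt} and \eqref{eq:errors}, this shows that with probability at least $1-\delta$,
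\[
R_K\le K\Is+\sum_{k=1}^K\E_kX_k\le K\Is+12H\sqrt D\,\ell K\Is+5H\sqrt{2K\ell}\le15H\sqrt D\,\ell K\Is.
\]
The last inequality uses $\sqrt K\le K\Is/6$, from \eqref{eq:tuning}.
\end{proof}

\section{Comparison with related works}

The closest work is \citet{maranB}. The model, the algorithm and the choice of $\varepsilon$ are theirs. So is the idea, used in Step 3, of charging each region for approximation error in proportion to its visits. Their algorithm localizes the globally optimistic program of \citet{zanette}, and local polynomial regression was used earlier for smooth bandits by \citet{liu}.

We know of no other proof of \eqref{eq:source}. Recently, \citet{hu} determined the minimax exponent for Sobolev kernel MDPs, using local polynomials in a different algorithm. Their exponent is smaller, but they rely on an RKHS norm bound and on bounded transition densities. Mild smoothness implies neither.

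Several of our ingredients are standard. Nets over data-dependent targets appear in \citet{jinlin}. The determinant computation of Step 3 is the elliptical potential argument \citep{laiwei,abbasi}, and the identity of Step 4 is the policy loss decomposition of \citet{jiang}. The integral in Lemma~\ref{lem:reg} is an instance of the method of mixtures \citep{pena,abbasi}. Applying it to an exponentiated loss follows \citet{vovk} and \citet{zhang}; see \citet{kirschner} for the corresponding confidence sets.

\textbf{Key point: no closure.} In Step 3, the polynomial with coefficients $t_{h,n}(g)$ may leave $[-2,2]$. This does no harm, because the algorithm never has to select it. The only Taylor approximation that must be a candidate is that of $Q^\star$, and Assumption~\ref{ass:norm} bounds it. Letting backups lie in a larger class than the candidates is known as generalized completeness \citep{antos,jingolf}. Here the larger class never has to be specified, since ridge regression is unconstrained.

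\begin{table}[t]
\centering\small
\begin{tabular}{p{0.16\textwidth}p{0.44\textwidth}p{0.30\textwidth}}
\toprule
Task & \citet{maranB} & This paper\\
\midrule
Use smoothness & Taylor's formula, then a recursive construction of parameter sets with low inherent Bellman error & Taylor's formula\\[3pt]
Control the regression & Three error terms with a lemma each, using an imported projection bound and an imported self-normalized inequality & One integrated loss inequality\\[3pt]
Prove optimism & A recursively defined quasi-optimal solution, with one induction for its accuracy and one for its feasibility & Take $g=Q_{h+1}^\star$ in \eqref{eq:good}\\[3pt]
Sum the errors & Net, potential argument, Azuma--Hoeffding & The same tools\\
\bottomrule
\end{tabular}
\caption{The components of the two proofs.}\label{tab:comp}
\end{table}

\textbf{Comparison with our work.} Table~\ref{tab:comp} sets the two arguments side by side. The original passes through seventeen numbered auxiliary statements and imports three results from the literature on linear bandits and RL. Ours has two lemmas and imports none of those results. Much of the saving comes from letting the target $f$ differ from the reference function $g$ in Lemma~\ref{lem:reg}. The same statement then covers both rounding a candidate to the net and replacing $Q^\star$ by its Taylor approximation. We do not treat general Locally Linearizable MDPs, since the main theorem does not need them.

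\section{Conclusion}

We have derived the regret bound of \Cind{} in Mildly Smooth MDPs from Taylor's formula and one regression lemma, for all $\nu$, $d$, $H$ and $K$. The proof also shows where the exponent comes from. The net contributes order $ND\ell$ to each of the $N$ radii, which produces a term of order $N\sqrt K$, and $\varepsilon$ balances it against $\varepsilon^\nu K$. Optimism alone does not use the net. A better rate along these lines would thus require a sharper treatment of the data-dependent targets in Step 3.

\appendix

\section{Some observations on the original specification}\label{app:obs}

Theorem 4 of \citet{maranB} specifies $\lambda$, the regions and the features, and we keep all three. The parameter sets and the radius are chosen in its proof. This appendix compares those choices with ours. It is not used in the proof of Theorem~\ref{thm:main}.

\textbf{Candidates.} The original analysis restricts $\theta_{h,n}$ to a bounded set $\mathcal B_{h,n}$. The restriction is absent from the displayed program, but it is imposed in Appendix B of that paper, and the concentration argument there covers only these parameters. It is also explicit in the program of \textsc{Eleanor}. Neither that analysis nor ours applies to unbounded candidates.

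In their Appendix E.4, the set $\mathcal B_{h,n}$ is defined by
\[
\sup_{z\in\Zs_n}|\phi(z)^\top\theta_{h,n}|\le A_h:=\frac{H-h}H,\qquad\|\theta_{h,n}\|_\infty\le2C_\Ts.
\]
This value of $A_h$ is derived from the inequality $\|\Ts_hQ\|_\infty\le\|Q\|_\infty$, which omits the reward. It has to be changed: it forces the candidate at step $H$ to vanish, so for $H=1$ the agent would ignore its data. We take $A_h=2$. The coefficient bound may be kept or dropped without changing our proof. Indeed, $\|Q_h^\star\|_{\mathcal C^\nu}\le2C_\Ts$, so the point $\theta^\circ$ of Step 2 satisfies it.

Restoring closure by enlarging $A_h$ would be costly. Take $d_S=1$ and $r_h(s,a)=s^2$, and let every transition lead to the state $0$. This MDP is Mildly Smooth and has $Q_h^\pi(s,a)=s^2\in[0,1]$. Yet $\Ts_h$ maps the constant $A$ to $A+s^2$. Supremum-norm balls that are closed up to error $\Is$ must therefore have radii $A_h\ge A_{h+1}+1-\Is$. These grow linearly with $H$ and would enter the bounds on both the noise and the approximation error. Dropping closure avoids this loss.

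\textbf{Radius.} The feasibility proof in their Appendix B.6 uses
\[
\sqrt{\alpha_{h,n}^k}=\widetilde{\mathcal O}\big(\sqrt{ND}\big)+2C_\Ts\sqrt D+\sqrt{|J_{h,n}^k|}\cdot2C_\Ts\varepsilon^\nu,
\]
once the constants from Appendix E.4 are substituted. Our radius \eqref{eq:alpha} has the same three terms, with explicit constants. The additional factor $2^d\sqrt D$ in our $\Is$ covers the sum $\sum_{|\bj|=\nu_*}1/\bj!$ in the Taylor remainder, which the original omits. The exact form of the radius is unimportant. If the algorithm uses any radii between $\alpha_{h,n}^k$ and $c\,\alpha_{h,n}^k$, then Steps 1 and 2 are unchanged and Step 3 holds with $c\,\alpha_{h,n}^k$ in place of $\alpha_{h,n}^k$. The regret bound grows by a factor of at most $\sqrt c$. Adding the square roots of the three terms, as the original does, is covered by $c=3$.

\textbf{Maxima.} Candidates may be discontinuous across regions, so the suprema need not be attained. It suffices to solve \eqref{eq:program} and choose each greedy action to within $1/K$ of the supremum. This costs $1/K$ in \eqref{eq:opt} and at most $H/K$ in the identity of Step 4, and so adds at most $H+1$ to the regret.

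\end{document}
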